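# How Much Can the Loss of Convex Federated Learning Oscillate in the Number of Local Epochs?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wireless federated learning (FL) schemes often choose the number $\tau$ of local epochs by minimizing an upper bound that first falls and then rises with $\tau$. This paper shows how far the true loss can depart from that shape. We consider full participation, convex $\beta$-smooth losses with gradient divergence $\delta$, a constant learning rate $\eta$ with $\eta\beta\in(0,1]$ fixed, and $\tau\le 2T$, where $T\ge 8/(\eta\beta)$. The long-run excess loss is then at most $\eta\delta^2T$. We construct two-client examples whose long-run losses for $\tau=T,\dots,2T$ are arbitrary prescribed numbers in a band of width $\Theta(\eta\delta^2T)$. Hence a search that reads only these losses needs $\Omega(T)$ training runs to beat a blind choice by more than a constant factor in the worst case. We also find the maximal number of times that the excess loss can rise from $\varepsilon\eta\delta^2/16$ to $\varepsilon\eta\delta^2$ and return, for $\varepsilon$ up to a small multiple of $T$. It is $\Theta(\min\{T,(T^2/\varepsilon)^{1/2}\})$ in the long run, and $\Theta(\min\{T,(T^2/\varepsilon)^{1/3}\})$ after one round started where the global gradient has norm at most $\delta$. The examples have Lipschitz constant $O(\delta\sqrt T)$ and dimension $O(T)$.

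## I. Introduction

In FL, clients run several epochs of gradient descent and a server averages the resulting models [1]. More epochs save communication, but on heterogeneous data they also pull the local models apart. The number of epochs is therefore a central design variable when latency and energy are limited.

This number is commonly obtained from a convergence bound. The work in [2] derived a bound in terms of the gradient divergence and minimized it under a resource budget. Han *et al.* [3] added client scheduling, dataset sizes and wireless constraints. Their one-round bound is convex in $\tau$, so a stationarity condition determines $\tau$. They interpret the fall and rise of the bound as the trade-off in the actual loss. The work in [4] also derived epoch counts from a bound. The work in [5] used optimal stopping, with optimality when stopping decisions do not reverse.

Other studies examined the loss itself. The fixed points of local training were analyzed in [6]–[8], and the drift at the optimum in [9]. Lower bounds were proved in [10]–[12]. These lower bounds fix $\tau$ and then choose a hard instance. A designer faces the opposite situation, in which the instance is fixed and different values of $\tau$ must be compared. To our knowledge, no earlier work determines how irregular this comparison can be.

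In this paper, we study that question under the assumptions of [3]. Throughout, all clients participate, $\eta\beta\le1$ is fixed, and the Lipschitz constant and dimension may grow with $T$. Our contributions are the following.

- We prove two constraints on the long-run excess loss. It grows at most linearly in $\tau$. After a shift by $\eta\delta^2/2$, its square root is within a factor of two of a sequence with total variation at most $2T\delta\sqrt\eta$.
- We prove a near converse on $\{T,\dots,2T\}$. Every positive sequence that satisfies these constraints with smaller constants, and with a bound on each increment instead of their sum, is realized exactly by two clients. In particular, every ranking of these epoch counts occurs.
- We determine the maximal number of large oscillations up to constants. It follows a square-root law in the long run and a cube-root law after one round from a nearly stationary model.

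These results limit how far the approach of [3] can be improved. A sharper bound can have the correct worst-case size, but no formula in the smoothness, Lipschitz, divergence and dataset-size parameters can locate the best $\tau$.

Our constructions use the interpolation theorem of Taylor, Hendrickx and Glineur [13]. Prescribing a whole performance curve has precedents in [14], [15]. Comparing two trajectories at unequal times is a device from nonlinear semigroup theory [16].

Section II gives the model, Section III states the main results, Section IV applies them to epoch selection, and Section V concludes. The theorems are proved in the Appendix.

## II. System Model and Problem Formulation

### A. Local Training and Aggregation

There are $U$ clients. Client $i$ has $D_i$ samples, weight $w_i=D_i/\sum_jD_j$, and a loss $F_i$ on a Euclidean space. The global loss $F=\sum_iw_iF_i$ is assumed to have a minimizer $\theta^*$, and $F^*=F(\theta^*)$.

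In one round, the server broadcasts $\theta$, and each client performs $\tau$ full-batch epochs
$$\theta_i^0=\theta,\qquad \theta_i^{s+1}=\theta_i^s-\eta\nabla F_i(\theta_i^s).$$
The new global model is $\mathcal M_\tau(\theta)=\sum_iw_i\theta_i^\tau$. This is the system of [3] with every client scheduled, so the effects below come from the epochs alone.

### B. Problem Formulation

The latency constraint caps the number of epochs, and we write the cap as $2T$. We ask which shapes are possible for two curves. The first is $\tau\mapsto F(\mathcal M_\tau(\theta))$, which [3] approximates in each round. The second is the loss to which training converges when $\tau$ is used in every round.

## III. Analysis of the Loss

### A. Definitions and Assumptions

**Assumption 1.** Each $F_i$ is convex, $\rho$-Lipschitz and $\beta$-smooth.

**Assumption 2.** For every $i$ and $\theta$, $\|\nabla F_i(\theta)-\nabla F(\theta)\|\le\delta_i$. We put $\delta^2=\sum_iw_i\delta_i^2>0$.

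**Assumption 3.** The product $\gamma=\eta\beta$ lies in $(0,1]$, and $T\ge8/\gamma$ is an integer.

These assumptions hold throughout. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $\gamma$. We measure losses in units of $\eta\delta^2$.

**Definition 1.** A *long-run profile* on an interval $I\subseteq\{1,\dots,2T\}$ is a sequence
$$e_\tau=\frac{F(\theta_\tau)-F^*}{\eta\delta^2},\qquad\tau\in I,$$
where $\theta_\tau$ is any fixed point of $\mathcal M_\tau$. The *one-round profile* from $\theta$ is the same expression with $\mathcal M_\tau(\theta)$ in place of $\theta_\tau$, for $1\le\tau\le2T$.

**Definition 2.** A profile has $m$ *excursions of height* $\varepsilon$ if there are indices $\tau_0<\dots<\tau_{2m}$ such that it is at most $\varepsilon/16$ at $\tau_0,\tau_2,\dots,\tau_{2m}$ and at least $\varepsilon$ at $\tau_1,\tau_3,\dots,\tau_{2m-1}$.

A curve that first falls and then rises has no excursion.

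### B. Main Results

**Theorem 1.** *Every long-run profile satisfies $e_\tau\le\tau/2$. Moreover, there are positive numbers $r_\tau$, $\tau\in I$, such that*
$$r_\tau^2\le e_\tau+\tfrac12\le4r_\tau^2,\qquad\sum_\tau|r_{\tau+1}-r_\tau|\le2T.$$

*Proof:* See Appendix A. ∎

Theorem 1 involves neither $\rho$ nor a condition number, although the fixed points may be far apart. The next theorem shows that little more can be said.

**Theorem 2.** *There is $c=c(\gamma)>0$ with the following property. Suppose that numbers $r_\tau,e_\tau$, indexed by $T\le\tau\le2T$, satisfy*
$$0<r_\tau\le c\sqrt T,\qquad|r_{\tau+1}-r_\tau|\le c,\qquad r_\tau^2\le e_\tau\le(1+c)r_\tau^2.\tag{1}$$
*Then there are two clients on $\mathbb R^{T+4}$, with equal weights, $\delta_1=\delta_2=\delta$ and $\rho=3\delta\sqrt T$, whose long-run profile on $\{T,\dots,2T\}$ is exactly $(e_\tau)$. Both losses are strictly convex and coercive. For each of these $\tau$, training converges to the same fixed point from every initial model.*

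*Proof:* See Appendix B. ∎

With $r_\tau\equiv c\sqrt T$, the values $e_\tau$ can be chosen independently in $[c^2T,(1+c)c^2T]$. The profile can thus have a local minimum at every second $\tau$, each as deep as a constant fraction of the largest possible loss. Returns to a much smaller loss are more restricted.

**Theorem 3.** *There is $c'=c'(\gamma)>0$ such that the following holds for $0<\varepsilon\le c'T$. Over all systems, with $\rho$ and the dimension unrestricted, the maximal number of excursions of height $\varepsilon$ is*

*(a) $\Theta(\min\{T,(T^2/\varepsilon)^{1/2}\})$ for long-run profiles;*

*(b) $\Theta(\min\{T,(T^2/\varepsilon)^{1/3}\})$ for one-round profiles from models $\theta$ with $\|\nabla F(\theta)\|\le\delta$.*

*Both orders are attained by two clients with $\rho=3\delta\sqrt T$. In (b), dimension two suffices.*

*Proof:* See Appendix C. ∎

At heights of order $T$, there can therefore be $\Theta(T^{1/2})$ excursions in the long run and $\Theta(T^{1/3})$ after one round.

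## IV. Consequences for Epoch Selection

A *selection rule* knows $\eta,\beta,\rho$, the weights and the divergences. It reads $n$ entries of the long-run profile on $\{T,\dots,2T\}$, adaptively and possibly at random, and returns an index $\hat\tau$ in this set. Each reading represents one training run. A formula in the known parameters corresponds to $n=0$.

**Corollary 1.** *Fix a selection rule, and let $c$ be as in Theorem 2.*

*(a) If $n+1\le T/2$, then on some system of Theorem 2, $e_{\hat\tau}-\min_\tau e_\tau\ge c^3T$ with probability at least $1/2$.*

*(b) If $n+1\le\sqrt T/6$ and $\xi>0$, then on some such system, $\min_\tau e_\tau\le\xi$ but $e_{\hat\tau}=c^2T$ with probability at least $1/2$.*

*Proof:* For (a), draw $\tau^*$ uniformly. Set $e_{\tau^*}=c^2T$, and $e_\tau=(1+c)c^2T$ elsewhere. Run the rule with every answer equal to $(1+c)c^2T$. It reads or returns at most $n+1$ indices. With probability at least $1/2$ these miss $\tau^*$, and then the true run is identical. Averaging gives a fixed $\tau^*$ with the stated property.

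For (b), draw $\tau^*$ from at least $\sqrt T/3$ centers spaced $2\lceil\sqrt T\rceil$ apart. Set $e_\tau=r_\tau^2$, where $r_\tau=\min\{c\sqrt T,\sqrt\xi+c|\tau-\tau^*|\}$. The sets $\{\tau:|\tau-\tau^*|<\sqrt T\}$ are disjoint, and the same argument applies. ∎

By Theorem 1, a blind choice already has $e_{\hat\tau}\le T$. For a strictly unimodal profile, $O(\log T)$ readings would find the exact minimizer.

In the long run, $\tau=1$ has zero excess loss, but it can be too slow when the number $N$ of rounds is limited. The next corollary makes the irregular range the relevant one.

**Corollary 2.** *Let $(e_\tau)$ satisfy (1), and let $\xi>0$. There is a two-client system on $\mathbb R^{T+5}$, with the parameters of Theorem 2, such that for every sufficiently large $N$ some initial model has the following property. The normalized excess loss after $N$ rounds is within $\xi$ of $e_\tau$ for $T\le\tau\le2T$, and exceeds $2T$ for every $\tau<T$.*

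*Proof:* Scale to $\eta=\delta=1$ as in the Appendix. Add to both losses the Huber function of a new coordinate $v$, equal to $\gamma v^2/2$ for $|v|\le1/\gamma$ and to $|v|-1/(2\gamma)$ otherwise. By Lemma 2, the Lipschitz constant remains below $3\sqrt T$.

Start at $v=N(T-\frac12)$, with the other coordinates zero. If $\tau<T$, then $v\ge N/2$ at the end. If $\tau\ge T$, at least $N/2-1$ steps take place in the quadratic region, so the final $v$ tends to zero as $N\to\infty$. The other coordinates converge by Theorem 2. ∎

## V. Conclusion

Under the standard convex assumptions, the loss of FL need not share the unimodal shape of its upper bounds. We have realized arbitrary long-run profiles in a band of the largest possible order, and found the sharp order of the number of excursions.

The examples are worst-case constructions with small, unoptimized constants, and they do not show that typical datasets behave in this way. Corollary 1 does not cover rules that inspect the uploaded models or vary $\tau$ during training. The sharp excursion counts for $\rho\ll\delta\sqrt T$ also remain open.

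## Appendix

Replacing $F_i(\theta)$ by $F_i(\eta\delta\theta)/(\eta\delta^2)$, we assume $\eta=\delta=1$ and $\beta=\gamma\le1$.

### A. Proof of Theorem 1

For tuples $X=(x_i)$, use the inner product $\langle X,Y\rangle=\sum_iw_i\langle x_i,y_i\rangle$, and identify a model with the constant tuple. The function $\mathcal F(X)=\sum_iw_iF_i(x_i)$ is convex and $1$-smooth. One epoch is the map $X^+=X-\nabla\mathcal F(X)$, which is nonexpansive and does not increase $\mathcal F$. Aggregation is the orthogonal projection $P$ onto constant tuples.

**Lemma 1.** *With $g=\nabla\mathcal F(X)$ and $h=\nabla\mathcal F(Y)$,*
$$\|X^+-Y\|^2\le\|X-Y\|^2-2(\mathcal F(X^+)-\mathcal F(Y)),\tag{2}$$
$$\|X^+-Y\|^2\le\|X-Y\|^2-2(\mathcal F(X)-\mathcal F(Y))+2\langle g,h\rangle-\|h\|^2,\tag{3}$$
$$F(PX)\le\mathcal F(X)+\|X-PX\|.\tag{4}$$

*Proof:* For (2) and (3), expand the square and use the standard inequalities
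$$\langle g,X-Y\rangle\ge\mathcal F(X)-\mathcal F(Y)+\tfrac12\|g-h\|^2,\qquad\mathcal F(X^+)\le\mathcal F(X)-\tfrac12\|g\|^2.$$
For (4), the functions $F_i-F$ are $\delta_i$-Lipschitz and have weighted sum zero. Hence $\mathcal F(X)\ge\sum_iw_iF(x_i)-\sum_iw_i\delta_i\|x_i-PX\|$. Now apply the Jensen and Cauchy–Schwarz inequalities. ∎

Let $X^0=\theta_\tau,X^1,\dots,X^\tau$ be the local trajectory from a fixed point. Put $m_\tau=\mathcal F(X^\tau)-F^*$ and $d=\|X^\tau-X^0\|$. Since $PX^\tau=X^0$, summing (2) with $Y=\theta^*$ gives
$$2\tau m_\tau\le\|X^0-\theta^*\|^2-\|X^\tau-\theta^*\|^2=-d^2.$$
By (4),
$$0\le e_\tau\le m_\tau+d\le d-\frac{d^2}{2\tau}\le\frac\tau2.$$
This also shows that $d\le2\tau$ and $-2\tau\le m_\tau\le0$.

Next, let $\tau'=\tau+k>\tau$, and let $Y^t$ be the trajectory from $\theta_{\tau'}$. Put $H(s,t)=\|X^s-Y^t\|^2$ and $M=m_\tau-m_{\tau'}$. We have three facts:

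- $H(\tau,\tau')\ge H(0,0)$, by applying $P$.
- $H(s+1,t+1)\le H(s,t)$, by nonexpansiveness.
- $H(\tau,t+1)\le H(\tau,t)+2M$ for $t<\tau'$, by (2).

Moving diagonally from $(0,0)$ to $(\tau,\tau)$, and then on to $(\tau,\tau')$, shows that $M\ge0$. Starting instead from $(0,1)$ or $(1,0)$ leaves at most $k+1\le2k$ final steps. Therefore
$$H(0,0)\le\min\{H(0,1),H(1,0)\}+4kM.\tag{5}$$

Write $E_\tau=e_\tau+\frac12$. Then $\|\nabla\mathcal F(\theta_\tau)\|^2\le\|\nabla F(\theta_\tau)\|^2+1\le2E_\tau$. Let $E\ge E'$ be the two numbers $E_\tau,E_{\tau'}$ in decreasing order. Apply (3) to the two fixed points, with $X$ the one of larger loss. Since $2\langle g,h\rangle-\|h\|^2\le4\sqrt{EE'}-2E'$, inequality (5) gives $E\le2\sqrt{EE'}+2kM$. Hence
$$\sqrt E\le2\sqrt{E'}+\sqrt{2kM}\le2\sqrt{E'}+k+M/2.\tag{6}$$

The sequence $t_\tau=\tau-m_\tau/2$ is increasing, has range of length at most $4T$, and satisfies $t_{\tau'}-t_\tau=k+M/2$. Define
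$$r_\tau=\min_{j\in I}\left\{\sqrt{E_j}+\tfrac12|t_\tau-t_j|\right\}.$$
By (6), $r_\tau\le\sqrt{E_\tau}\le2r_\tau$. Also $|r_{\tau+1}-r_\tau|\le(t_{\tau+1}-t_\tau)/2$, and these terms sum to at most $2T$. ∎

### B. Proof of Theorem 2

We prescribe one local trajectory for each $\tau$ and fit a single convex function to all of them. The first coordinate acts as a clock, on which the two clients move in opposite directions. The second carries the prescribed loss. The remaining coordinates keep the trajectories apart.

A *record* $p=(\theta_p,g_p,f_p)$ consists of a position, a gradient and a value. Define
$$G(p,p')=f_{p'}-f_p-\langle g_p,\theta_{p'}-\theta_p\rangle-\frac{\|g_{p'}-g_p\|^2}{2\gamma}.$$
If records are combined by concatenating coordinates and adding values, then $G$ is additive. Let $z$ and $\sigma$ be the first coordinates of the position and gradient. The *mirror image* $\bar p$ of $p$ changes the signs of both.

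**Lemma 2.** *Suppose that finitely many records satisfy $\|g_p\|\le\sqrt T$ and $G(p,p')\ge0$, and that each has $z=\sigma=0$ or $0<\sigma<\gamma z$. Then some convex $\gamma$-smooth $\Phi$ fits all the records and their mirror images. Moreover, $F_1=\Phi-z$ and $F_2=\Phi+z$ are coercive and $(2\sqrt T+\frac32)$-Lipschitz. If $G(p,p')>0$ for all $p\ne p'$, then $\Phi$ can be chosen strictly convex.*

*Proof:* We have $G(p,\bar p')=G(p,p')+2\sigma(z'-\sigma'/\gamma)$. So adding the mirror images preserves the inequalities, including their strictness for distinct records.

Following the conjugate construction of [13], put
$$h(g)=\max_p\left\{\langle\theta_p,g\rangle-f_p+\frac{\|g-g_p\|^2}{2\gamma}\right\}\quad\text{for }\|g\|\le2\sqrt T,$$
and $h=+\infty$ elsewhere. At $g_p$ the maximum is attained by $p$, so $\theta_p\in\partial h(g_p)$. Thus $\Phi=h^*$ fits the records. It is $\gamma$-smooth and $2\sqrt T$-Lipschitz, and $\Phi(\theta)\ge2\sqrt T\|\theta\|-\text{const}$.

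In the strict case, subtract the values and gradients of $\xi\sqrt{1+\|\theta\|^2}$ from the records. For small $\xi>0$, the inequalities still hold with $\gamma-\xi$ in place of $\gamma$. Interpolate, and add this function back. ∎

With equal weights, these losses have $F=\Phi$ and $\delta_1=\delta_2=1$.

**Lemma 3.** *Let $\nu=10^{-5}$. There are scalar records $Z(b,s)$, for $b\in[0,2]$ and $0\le s\le2T$, with positions $z_s$ and gradients $\sigma_s$, such that:*

*(i) $Z(b,0)=(0,0,0)$ and $z_{s+1}=z_s+1-\sigma_s$. For $s\ge1$, $0<\sigma_s<\min\{\gamma z_s,0.01\}$.*

*(ii) $G(Z(b,s),Z(b',s'))\ge\nu(s'-s)^2/T+A(b,b',s)$, for a function $A$ with $A(b,b,s)=0$.*

*(iii) For suitable $b_T,\dots,b_{2T}$, we have $\sum_{s<\tau}A(b_\tau,b_{\tau'},s)\ge10^{-11}(\tau'-\tau)^2$.*

*Proof:* On $[0,2]^2$, let $\varphi(x,b)=x^2(80+(x-b)^2)$. Then
$$152\le\varphi_{xx}\le208,\quad|\varphi_{xb}|\le12x,\quad\varphi_b=2x^2(b-x),\quad\varphi_{bb}=2x^2.$$
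Define $z_s$ by the recursion in (i), with $x_s=z_s/T$, gradient $\sigma_s=\nu\varphi_x(x_s,b)$ and value $\nu T\varphi(x_s,b)$. Since $0<\varphi_x\le208x$ for $x>0$, part (i) follows, and every step has length in $[0.99,1]$.

The recursion is nonexpansive in $z$. Changing $b$ by $\Delta b=b'-b$ changes step $s$ by at most $12\nu x_s|\Delta b|$. Hence
$$|x_s(b')-x_s(b)|\le10^{-3}x_s(b)|\Delta b|.\tag{7}$$

Put $x=x_s(b)$ and $\Delta x=x_{s'}(b')-x$. The Hessian of $\varphi$ dominates $\operatorname{diag}(8,x^2)$ at $(x,b)$. Along the segment to $(x+\Delta x,b')$, the first coordinate at parameter $t$ is at least $(1-t)x$. So the first-order Taylor remainder is at least $4\Delta x^2+x^2\Delta b^2/4$. Also, the two gradients differ by at most $\nu(208|\Delta x|+12x|\Delta b|)$. Using $1/\gamma\le T$, we obtain
$$G\ge\nu T\left[\varphi_b(x,b)\Delta b+3\Delta x^2+x^2\Delta b^2/5\right].$$
By (7), $0.99|s'-s|/T\le|\Delta x|+10^{-3}x|\Delta b|$. Hence $(s'-s)^2/T^2\le3\Delta x^2+x^2\Delta b^2/10$. This proves (ii) with
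$$A=\nu T\left[\varphi_b(x,b)\Delta b+x^2\Delta b^2/10\right].$$

The continuous function $S_\tau(b)=\sum_{s<\tau}x_s(b)^2(b-x_s(b))$ changes sign on $[0,2]$. Let $b_\tau$ be a root. Then
$$b_\tau\le\frac{\sum_{s<\tau}s^3}{0.99^2\,T\sum_{s<\tau}s^2}\le0.77\,\frac\tau T.$$
For $s\ge\tau$ we have $x_s\ge0.99\tau/T$. Thus $S_{\tau'}(b_\tau)\le-(\tau'-\tau)/5$ whenever $\tau'>\tau$. By (7), $S_{\tau'}$ is $10T$-Lipschitz, so $|b_{\tau'}-b_\tau|\ge|\tau'-\tau|/(50T)$.

Finally, the terms containing $\varphi_b$ sum to zero at $b=b_\tau$, and $\sum_{s<\tau}x_s^2\ge T/10$. This gives (iii). ∎

We now prove the theorem. The constants hidden in $O(\cdot)$ do not depend on $c\le1$, which is chosen last.

**Step 1: the second coordinate.** Put $\mu=\gamma/2$, $\lambda=1-\mu$, and
$$n_\tau=\frac{1-\lambda^\tau}\tau,\qquad\alpha_\tau=\frac\mu2-n_\tau+\frac{\tau n_\tau^2}4,$$
$$R_\tau=\frac{r_\tau}{\sqrt{\alpha_\tau}},\qquad\kappa_\tau=n_\tau R_\tau,\qquad\zeta_\tau=e_\tau-r_\tau^2.$$
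Since $\tau\ge4/\mu$, we have $\alpha_\tau\in[\mu/4,\mu/2]$. The increments of $n_\tau$ and $\alpha_\tau$ are $O(T^{-2})$.

We drop the subscript $\tau$, use primes for a second index pair $(\tau',s')$, and write $\Delta$ for primed minus unprimed quantities. With $k=|\tau'-\tau|$, condition (1) gives
$$R=O(c\sqrt T),\quad\kappa=O(c/\sqrt T),\quad|\Delta R|=O(ck),\quad|\Delta\kappa|=O(ck/T),\tag{8}$$
and $0\le\zeta\le cR^2$.

Let $\pi_0=1$, $\pi_1=-1$, and $\pi_s=0$ for $s\ge2$. For $0\le s<\tau$, put $a=R\lambda^s$ and $q=a+\kappa s$, and define the scalar record
$$Q(\tau,s)=\left(q,\ \ \mu a-\kappa,\ \ \frac{\mu a^2}2-\kappa q+\frac{\kappa^2\tau}4+\zeta\pi_s\right).$$
A gradient step takes each position to the next. After $\tau$ steps the position is $R\lambda^\tau+\kappa\tau=R$, where it started. The value at $s=0$ is $\alpha R^2+\zeta=e_\tau$.

**Step 2: comparing two records.** Let $j=s'-s$. Substituting $\Delta q=\Delta a+\kappa'j+s\Delta\kappa$ gives
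$$\begin{aligned}G(Q,Q')={}&\frac\mu4\Delta a^2-\frac12\Delta a\,\Delta\kappa-\Big(s+\frac1{4\mu}\Big)\Delta\kappa^2-(\mu a+\Delta\kappa)\kappa'j\\&+\zeta'(\pi_{s'}-\pi_s)+B_s,\end{aligned}$$
where
$$B_s=-\Delta\kappa(\mu as+q)+\frac{\kappa'^2\tau'-\kappa^2\tau}4+\pi_s\Delta\zeta.$$

Put $\omega=|\Delta a|+|\Delta R|\lambda^s$, so that $R'|\lambda^{s'}-\lambda^s|\le\omega$. This has two consequences.

- If $j\ge1$, then $\mu a\le2\omega$. Hence $-\mu a\kappa'j\ge-2\omega\kappa'|j|$ for every $j$.
- If $\pi_{s'}\ne\pi_s$, then $\mu\lambda R'\le\omega$. Hence $|\zeta'(\pi_{s'}-\pi_s)|=O(c\omega^2)$ in all cases.

For small $c$, Young's inequality lets $\mu\Delta a^2/4$ absorb all terms containing $\Delta a$. For a constant $C_\gamma$, we get
$$G(Q,Q')\ge-O(c^2j^2/T)+\ell_s,\qquad\ell_s=B_s-C_\gamma\left(T\Delta\kappa^2+\Delta R^2\lambda^{2s}\right).\tag{9}$$
Here $\ell_s$ does not depend on $s'$, and it vanishes when $\tau'=\tau$.

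Now sum over $s<\tau$. We have $\sum\pi_s=0$ and $\sum(\mu as+q)=\kappa\tau(\tau-1)/2+O(R)$. The terms of order $\tau^2\kappa\Delta\kappa$ cancel, leaving
$$\sum_{s<\tau}B_s=\frac{\tau\kappa\Delta\kappa}2+\frac{\tau^2\Delta\kappa^2}4+\frac{\tau\kappa'^2(\tau'-\tau)}4+O(R|\Delta\kappa|).$$
By (8), $\sum_{s<\tau}\ell_s\ge-O(c^2k^2)$.

Let $p(\tau,s)$ combine $Z(b_\tau,s)$ and $Q(\tau,s)$. For small $c$, Lemma 3 and (9) yield
$$G(p(\tau,s),p(\tau,s'))>0\qquad(s\ne s'),\tag{10}$$
$$\sum_{s<\tau}\ \min_{s'<\tau'}G(p(\tau,s),p(\tau',s'))>0\qquad(\tau\ne\tau').\tag{11}$$

**Step 3: the minimizer.** Add a record $*$ with zero position, gradient and value. By Lemma 3(ii), the clock contributes at least $\nu s^2/T$ to both $G(*,p(\tau,s))$ and $G(p(\tau,s),*)$.

To the first of these, the second coordinate contributes
$$\frac{\mu a^2}4-\frac{\kappa a}2+\zeta\pi_s+\kappa^2\Big(\frac\tau4-\frac1{4\mu}-s\Big)\ \ge\ \kappa^2\Big(\frac\tau4-\frac3{4\mu}-s\Big)\ >\ -\kappa^2s.$$
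Here we used $\zeta\pi_s\ge-\mu a^2/8$, which holds for small $c$. To the second, it contributes at least $-\kappa^2(\tau/4+1/(4\mu))-\zeta\pi_s$, whose sum over $s$ is $-O(c^2T)$. Hence, for small $c$,
$$G(*,p(\tau,s))>0,\qquad\sum_{s<\tau}G(p(\tau,s),*)>0.\tag{12}$$

**Step 4: from sums to individual inequalities.** Regard $*$ as one more trajectory, with a single record. For $p=p(\tau,s)$ and a trajectory $t\ne\tau$, let $\Gamma(p,t)$ be the minimum of $G(p,\cdot)$ over the records of $t$. Its average $\bar\Gamma(\tau,t)$ over $s<\tau$ is positive by (11) and (12).

Define $u_p\in\mathbb R^{T+2}$ by
$$u_p(\tau)=0,\qquad u_p(t)=\Gamma(p,t)-\bar\Gamma(\tau,t)\quad(t\ne\tau).$$
These vectors sum to zero along each trajectory. For a large number $K$, append to $p(\tau,s)$ the gradient $u_p/K$ and the position
$$K\mathbf 1_\tau-\frac1K\sum_{l<s}u_{p(\tau,l)},$$
where $\mathbf 1_\tau$ is a coordinate vector. Append to $*$ the position $K\mathbf 1_*$ and a zero gradient. Leave all values unchanged.

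Let $K\to\infty$. If $p'$ lies on a trajectory $t\ne\tau$, the new value of $G(p,p')$ tends to $G(p,p')-u_p(t)\ge\bar\Gamma(\tau,t)>0$. For pairs on one trajectory, and for pairs starting at $*$, it tends to its old positive value. So all inequalities are strict for large $K$. By (8), the gradients have norm at most $\sqrt T$ when $c$ is small. Lemma 2 now supplies strictly convex losses $F_1,F_2$.

**Step 5: the fixed points.** The record $*$ shows that $F^*=0$. From the position of $p(\tau,0)$, client 1 follows the prescribed trajectory and client 2 follows its mirror image. After $\tau$ epochs their first coordinates cancel, and all other coordinates have returned to their initial values. This position is therefore a fixed point $\theta_\tau$, and $F(\theta_\tau)=e_\tau$.

By strict convexity, $\mathcal M_\tau$ strictly reduces the distance between distinct points. The iterates are thus bounded, and their distance to $\theta_\tau$ converges. Any limit point keeps its distance to $\theta_\tau$ under $\mathcal M_\tau$, so it equals $\theta_\tau$. ∎

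### C. Proof of Theorem 3

The bound $m\le T$ is immediate in both parts.

**Upper bound in (a).** We may assume $\varepsilon\ge8$. The sequence $r_\tau$ of Theorem 1 is at least $\sqrt\varepsilon/2$ at each peak and at most $\sqrt{\varepsilon/8}$ at each valley. The difference exceeds $\sqrt\varepsilon/7$, so $m\le7T/\sqrt\varepsilon$.

**Lower bound in (a).** Take $c'\le c^2$. Let $r_\tau$ move linearly back and forth between $\sqrt\varepsilon/4$ and $\sqrt\varepsilon$, using $\lceil\sqrt\varepsilon/c\rceil\le T/2$ steps in each direction. Apply Theorem 2 with $e_\tau=r_\tau^2$.

**Upper bound in (b).** Let $X^s$ be the local trajectory and $g^s=\nabla\mathcal F(X^s)$, so that $\|g^0\|^2\le2$. Convexity and cocoercivity give
$$\mathcal F(X^s)-\mathcal F(X^{s+1})\ge\langle g^s,g^{s+1}\rangle\ge\|g^{s+1}\|^2.$$
In particular, $\|g^s\|$ is nonincreasing.

Consider consecutive valleys $s$ and $s+L$, and put $W=\|g^s\|^2-\|g^{s+L}\|^2$. For $0\le j\le L$, we have $\|X^{s+j}-X^s\|\le j\|g^s\|$ and
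$$\langle g^s,X^{s+j}-X^s\rangle\le\mathcal F(X^{s+j})-\mathcal F(X^s)\le-j\|g^{s+L}\|^2.$$
Hence $\|X^{s+j}-X^s+jg^s\|^2\le2j^2W$. Using this at $j$ and at $L$, we see that $PX^{s+j}$ lies within $2L\sqrt{2W}$ of the segment from $PX^s$ to $PX^{s+L}$.

On that segment, $F-F^*\le\varepsilon/16$. The function $\sqrt{F-F^*}$ is $2^{-1/2}$-Lipschitz, because $\|\nabla F\|^2\le2(F-F^*)$. A peak between the two valleys therefore forces $L^2W\ge9\varepsilon/64$. Summing over the excursions and applying Hölder's inequality,
$$m\Big(\frac{9\varepsilon}{64}\Big)^{1/3}\le\Big(\sum L\Big)^{2/3}\Big(\sum W\Big)^{1/3}\le2T^{2/3}.$$

**Lower bound in (b).** Let $\mu=\gamma/2$ and $h=\sqrt{8\varepsilon/\mu}$, and let $c_1=c_1(\gamma)$ be small. Let $L$ be the least positive even integer with $L^3\ge h^2T/c_1^2$. For small $c'$, we have $h\le c_1\sqrt T$ and $L\le T/2$. Define
$$q_s=h\,\frac{s(s-1)}{T^2}\sin^2\frac{\pi s}L,\qquad v_s=q_s-q_{s+1},\qquad f_s=-\sum_{l<s}v_l^2.$$
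Then $v_0=0$. Differentiating the formula for $q_s$ gives $|v_s|=O(hs/(TL))$ and $|v_s-v_l|=O(h|s-l|/L^2)$. Consequently,
$$q_s^2+v_s^2+|f_s|=O(c_1^2s^2/T).\tag{13}$$

We use two kinds of records. The *local* records combine $Z(0,s)$ with $(q_s,v_s,f_s)$, for $0\le s<2T$. The *global* records combine $Z(0,0)$ with $(q,\mu q,\mu q^2/2)$, for $q\in\{q_0,\dots,q_{2T}\}$. There are three kinds of pairs.

- For two global records, $G=\mu(q'-q)^2/4\ge0$.
- For two local records, the second coordinate contributes $\pm\sum_lv_l(v_s-v_l)-(v_{s'}-v_s)^2/(2\gamma)$, where $\min\{s,s'\}\le l<\max\{s,s'\}$. This is at least $-O(h^2(s'-s)^2/L^3)\ge-O(c_1^2(s'-s)^2/T)$.
- For a local and a global record, in either order, the second coordinate contributes a quadratic in $q$ with leading term $\mu q^2/4$. Its minimum is at least $-O(q_s^2+v_s^2+|f_s|)$, which (13) controls.

In the last two cases, the clock term of Lemma 3(ii) dominates for small $c_1$. All gradients then have norm at most $\sqrt T$, so Lemma 2 applies.

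The origin is a minimizer with value zero. One round from it ends at $(0,q_\tau)$, with loss $\mu q_\tau^2/2$. This loss vanishes at multiples of $L$, and is at least $\mu h^2/8=\varepsilon$ at odd multiples of $L/2$ in $[T,2T]$. There are therefore $\Omega(T/L)=\Omega(\min\{T,(T^2/\varepsilon)^{1/3}\})$ excursions. ∎

## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] S. Wang *et al.*, "Adaptive federated learning in resource constrained edge computing systems," *IEEE J. Sel. Areas Commun.*, 2019.

[3] X. Han, J. Li, W. Chen, Z. Mei, K. Wei, M. Ding, and H. V. Poor, "Analysis and optimization of wireless federated learning with data heterogeneity," arXiv:2308.03521, 2023.

[4] J. Mills, J. Hu, and G. Min, "Faster federated learning with decaying number of local SGD steps," arXiv:2305.09628, 2023.

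[5] K. Xiao, Q. Wang, and C. Anagnostopoulos, "Local epochs as optimal stopping: Theory and evidence in federated learning," arXiv:2610.21832, 2026.

[6] R. Pathak and M. J. Wainwright, "FedSplit: An algorithmic framework for fast federated optimization," *NeurIPS*, 2020.

[7] Z. Charles and J. Konečný, "Convergence and accuracy trade-offs in federated learning and meta-learning," *AISTATS*, 2021.

[8] P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, and E. Moulines, "Refined analysis of federated averaging and federated Richardson–Romberg," arXiv:2412.01389, 2024.

[9] J. Wang *et al.*, "On the unreasonable effectiveness of federated averaging with heterogeneous data," arXiv:2206.04723, 2022.

[10] B. Woodworth, K. K. Patel, and N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," *NeurIPS*, 2020.

[11] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," *AISTATS*, 2022.

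[12] K. K. Patel *et al.*, "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," arXiv:2607.14731, 2026.

[13] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, 2017.

[14] A. Greenbaum, V. Pták, and Z. Strakoš, "Any nonincreasing convergence curve is possible for GMRES," *SIAM J. Matrix Anal. Appl.*, 1996.

[15] L. Chen, Y. Min, M. Belkin, and A. Karbasi, "Multiple descent: Design your own generalization curve," *NeurIPS*, 2021.

[16] M. G. Crandall and T. M. Liggett, "Generation of semi-groups of nonlinear transformations on general Banach spaces," *Amer. J. Math.*, 1971.
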